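# A 10/11-approximation algorithm for frugal coverage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the frugal coverage problem, one chooses some of $m$ given sets over a universe of $n$ elements, and earns one unit for each covered element and one unit for each set that is not chosen. Caragiannis, Kaklamanis, and Kyropoulou obtained the approximation ratio $75/86\approx 0.872$ and asked for a better one. We give a deterministic polynomial-time algorithm with ratio at least $10/11\approx 0.909$. It computes a set cover of size at most $(10\tau+n+m)/11$, where $\tau$ is the size of a minimum cover. The algorithm is greedy with respect to a matching-based potential. Its choices are guided by predictions of which sets are optimal, and it learns these predictions from its own earlier runs. The new ratio exceeds $7/8$, which no guarantee relative to the natural linear programming relaxation can do.

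## 1 Introduction

An instance of set cover consists of a universe $\mathcal U$ of $n$ elements and a collection $\mathcal C$ of $m$ sets whose union is $\mathcal U$. The task is to cover $\mathcal U$ with as few sets as possible; we write $\tau$ for the minimum. The greedy algorithm has a logarithmic approximation ratio [14], and this is essentially best possible under standard complexity assumptions [8].

*Frugal coverage*, introduced by Huang and Svitkina [13], has the same instances and a maximization objective. The profit of a subcollection is the number of elements it covers plus the number of sets it leaves out. Adding a set that covers a new element never lowers the profit. Hence the optimal profit is $n+m-\tau$, and a cover $\mathcal A$ has profit $n+m-|\mathcal A|$. The problem arose in the study of donation center location, where it corresponds to unit capacities and preference lists of length at most two.

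Huang and Svitkina proved that the greedy algorithm has ratio at least $0.731$. Caragiannis, Kaklamanis, and Kyropoulou [2] showed that its exact ratio is $18/23$, and that a corrective phase raises it to $54/67$. Their main result is the ratio $75/86\approx0.872$, obtained by combining greedy phases, restricted set packing [9], and semi-local optimization [6]. They showed that this bound is tight for their algorithm and posed its improvement as an open problem. To the best of our knowledge, no better ratio was known.

We show that a cover $\mathcal A$ with
$$11\,|\mathcal A|\le 10\tau+n+m$$
can be computed deterministically in polynomial time, for every instance. This is exactly the statement that its profit is at least $10/11$ of the optimum.

**The techniques used.** The first ingredient is control over sets that cover only one new element. Building on the augmenting path techniques of Halldórsson [12], Duh and Fürer [6] showed that semi-local optimization minimizes the number of such 1-sets, and they restricted greedy steps so that this number does not grow. Fürer and Yu [9] extended the restriction to packing phases. They also observed that some cover minimizes its size and its number of 1-sets simultaneously. The underlying problem of packing edges and triangles goes back to Cornuéjols, Hartvigsen, and Pulleyblank [5]. Lemmas 1–3 below are versions of these known facts, and we include their proofs. We use them through a potential: the number of uncovered elements plus the minimum number of 1-sets needed to cover them.

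The second ingredient is a system of prices. Choosing a set that belongs to the optimal cover is cheaper than choosing an arbitrary set, because one optimal set then disappears from the remaining instance. Our prices account for this discount, given a prediction $x_S\in[0,1]$ of whether each set $S$ is optimal. For $x_S=1/r$ they involve the product in the Caro–Tuza bound for independent sets in $r$-uniform hypergraphs [3], with its first two factors removed.

The third ingredient is the online gradient method of Zinkevich [15], which supplies the predictions. We use it in the spirit of the round-or-cut method of Carr et al. [4]: a bad run yields a linear inequality that separates the predictions from the optimal cover. Learning an optimal cover has been used for a different purpose in random-order online set cover [10, 11].

**The algorithms.** Algorithm $\mathcal A_p$ takes a vector of predictions as input. It repeatedly chooses a set of lowest price among those that reduce the potential by at least 3, and it finishes with a matching computation. Algorithm $\mathcal A_{pl}$ runs $\mathcal A_p$ many times, corrects the predictions after each run, and returns the best cover found. Neither algorithm solves a linear program.

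**The analysis technique.** The parameterized linear programs of [2] must allow an instance to contain almost no sets besides the optimal ones and those chosen by the algorithm. Their tight instances are of this kind. The predictions let us take advantage of a small number of sets. We prove an inequality, parameterized by the predictions, that bounds the size of the cover by $(10\tau+n+m)/11$ plus an error term. This term is linear in the difference between the optimal cover and the predictions, and its coefficients are bounded and computable. The gradient method therefore makes it negligible on average.

**Outline.** Section 2 develops the potential. Section 3 analyzes $\mathcal A_p$. Section 4 adds the learning phase and proves the main result, Theorem 8. Section 5 lists open problems.

## 2 The semi-local potential

A *block* is a nonempty subset of a set of $\mathcal C$, and an *$i$-block* is a block of size $i$. A *partition* of $W\subseteq\mathcal U$ always means a partition into blocks. The *weight* of a block $B$ is $\max\{|B|,2\}$, and the weight of a partition is the total weight of its blocks. Thus the weight of a partition of $W$ equals $|W|$ plus its number of 1-blocks.

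Let $\mu(W)$ be the minimum weight of a partition of $W$, with $\mu(\emptyset)=0$. Call a partition *light* if it attains this minimum. The function $\mu$ is monotone, since restricting a partition to a subset does not increase its weight.

The *gain* of a set $S\in\mathcal C$ at $W$ is
$$g_S(W)=\mu(W)-\mu(W\setminus S).$$
If $B$ is a block of a light partition of $W$, the other blocks partition $W\setminus B$. By monotonicity,
$$g_S(W)\ge \mu(W)-\mu(W\setminus B)\ge |B|\qquad\text{for every } S\in\mathcal C \text{ with } B\subseteq S. \tag{1}$$

### 2.1 The exchange lemma

Let $\mathcal P$ and $\mathcal Q$ be partitions of $W$. The *exchange procedure* keeps $\mathcal Q$ fixed and modifies $\mathcal P$ as long as $\mathcal P$ has a 1-block $\{e\}$ that is not a block of $\mathcal Q$. Let $D$ be the block of $\mathcal Q$ containing $e$, so $|D|\ge2$. A step is as follows.

- If $\mathcal P$ has a block $B\ne\{e\}$ with $B\subseteq D$ and $|B|\le2$, replace $\{e\}$ and $B$ by $B\cup\{e\}$. This is a *merge*.
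- Otherwise, choose $e'\in D\setminus\{e\}$ and let $B$ be its block in $\mathcal P$. Since no merge is possible, $|B|\ge2$. Replace $\{e\}$ and $B$ by $\{e,e'\}$ and $B\setminus\{e'\}$. This is a *shift* if $|B|=2$ and a *steal* if $|B|\ge3$.

Every new part is a nonempty subset of $D$ or of $B$, so it is a block.

**Lemma 1** *The exchange procedure terminates and does not increase the number of blocks. If $\mathcal Q$ is light, then the final partition is light and has the same 1-blocks as $\mathcal Q$.*

**Proof.** No step increases the number of blocks. Merges and steals decrease the number of 1-blocks, and shifts preserve it.

In a shift, $B$ meets $D$ but is not contained in $D$, because otherwise a merge would be possible. So $B$ lies in no block of $\mathcal Q$, whereas $\{e,e'\}\subseteq D$. A shift therefore increases the number of 2-blocks of $\mathcal P$ that lie inside blocks of $\mathcal Q$. Hence there are at most $|W|/2$ consecutive shifts, and the procedure terminates.

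At the end, every 1-block of $\mathcal P$ is a block of $\mathcal Q$. If $\mathcal Q$ is light, it has the minimum number of 1-blocks, so the two partitions have the same ones. ■

**Lemma 2** *Given $W\subseteq\mathcal U$, a light partition of $W$ can be computed in polynomial time.*

**Proof.** A block of size at least 4 can be split into 2-blocks and 3-blocks without changing the weight. So it suffices to consider partitions whose blocks have size at most 3. Once the family of 3-blocks is fixed, the best such partition is given by a maximum matching [7] on the remaining elements, where the edges are the 2-blocks.

Start with the partition into 1-blocks. Given the current partition $\mathcal P$, try every family of disjoint 3-blocks in $W$ obtained from the 3-blocks of $\mathcal P$ by adding or deleting at most one block. Complete each family by a maximum matching, and move to a partition of smaller weight if one is found. There are polynomially many trials per move and at most $|W|$ moves.

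Suppose that $\mathcal P$ is not light, and apply the exchange procedure with a light $\mathcal Q$. By Lemma 1, it performs a merge or a steal at some point. The shifts before the first such step do not affect the 3-blocks. That step decreases the weight, adds or deletes at most one 3-block, and creates no larger block. Hence one of our trials succeeds, and the search stops only at a light partition. ■

The next lemma shows that unavoidable 1-blocks can be removed without loss.

**Lemma 3** *Let $Z$ be the set of elements in the 1-blocks of a light partition of $\mathcal U$, and let $V=\mathcal U\setminus Z$. Then $\mu(V)=|V|$, and $V$ can be covered by at most $\tau-|Z|$ sets of $\mathcal C$.*

**Proof.** Let $\mathcal Q$ be the light partition. Its blocks of size at least 2 partition $V$, so $\mu(V)=|V|$.

A minimum cover gives a partition $\mathcal P$ of $\mathcal U$ with at most $\tau$ blocks. Apply the exchange procedure to $\mathcal P$ and $\mathcal Q$. By Lemma 1, the result has at most $\tau$ blocks, among them $\{e\}$ for every $e\in Z$. The other blocks cover $V$. ■

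### 2.2 The covering lemma

The usual analysis of the greedy algorithm rests on the fact that the gains of the sets in any cover add up to at least the number of uncovered elements. We need the following counterpart for $\mu$.

**Lemma 4** *If $\mathcal O\subseteq\mathcal C$ covers $W$, then*
$$\mu(W)\le\sum_{S\in\mathcal O}\max\{2,g_S(W)\}.$$

**Proof.** Assign each element of $W$ to one set of $\mathcal O$ that contains it. This gives a partition $\mathcal P$ of $W$. Declare each set of $\mathcal O$ that received an element to be the *owner* of its block.

Apply the exchange procedure to $\mathcal P$ and a light partition $\mathcal Q$. In a merge, the new block receives the owners of both old blocks. In a shift or a steal, $\{e,e'\}$ receives the owners of $\{e\}$, and $B\setminus\{e'\}$ receives the owners of $B$. Two properties hold throughout:

1. Every block has an owner, and no set owns two blocks.
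2. Every block of size at least 3 is contained in one of its owners, or has size exactly 3 and at least two owners.

Both hold initially, and the first is clearly preserved. For the second, a merge creates a block of size at most 3 with at least two owners. A shift or a steal creates a 2-block and shrinks another block, which also preserves the property.

By Lemma 1, the final partition is light. We claim that each of its blocks $B$ has weight at most the sum of $\max\{2,g_S(W)\}$ over its owners $S$. If $|B|\le2$, this is immediate. If $B$ is contained in an owner and $|B|\ge 3$, it follows from (1). Otherwise, $B$ has weight 3 and the sum is at least 4. Summing over the blocks and using the first property proves the lemma. ■

## 3 The greedy algorithm with predictions

Fix $Z$ and $V$ as in Lemma 3, and put $\delta=1/11$. For $x\in[0,1]$, define *prices* by
$$\theta_1(x)=\theta_2(x)=\frac12,\qquad 
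\theta_j(x)=\frac{(j-1)(1-x)}{j(1-x)+x}\;\theta_{j-1}(x)\quad\text{for } j\ge3 .$$
The multiplier lies between $0$ and $(j-1)/j$. So the prices are nonincreasing in $j$, and $0\le\theta_j(x)\le1/j$ for $j\ge2$. They satisfy
$$x\sum_{i=1}^{j}\theta_i(x)+(1-x)\,j\,\theta_j(x)=1\qquad\text{for } j\ge2. \tag{2}$$
Indeed, (2) holds for $j=2$, and the recurrence says that its left-hand side is the same for $j-1$ and $j$. For $x<1$ and $z=x/(1-x)$, the recurrence also gives
$$j\,\theta_j(x)=\prod_{i=3}^{j}\frac{i}{i+z}\qquad\text{for } j\ge 2. \tag{3}$$

For $p\in[\delta,1/2]$, let
$$k_x(p)=\bigl|\{j\ge1:\theta_j(x)>p\}\bigr|,\qquad 
R_x(p)=\sum_{j\ge1}\max\{\theta_j(x)-p,\,0\}=\int_p^{1/2}k_x(q)\,dq .$$
We have $2\le k_x(p)\le10$ for $\delta\le p<1/2$. The function $R_x$ is nonincreasing, and $R_x(1/2)=0$.

The following algorithm takes any vector $\mathbf x=(x_S)_{S\in\mathcal C}\in[0,1]^{\mathcal C}$. It returns a cover of $V$ and a number $p_S$ for each $S\in\mathcal C$.

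> $\mathcal A_p(\mathbf x)$:
>
> **Initialization:** Set $W:=V$, $p:=\delta$, and $p_S:=1/2$ for all $S\in\mathcal C$.
>
> **Greedy phase:** While some set has gain at least 3 at $W$, do the following. Among these sets, choose a set $S$ minimizing $\theta_{g_S(W)}(x_S)$. Set $p:=\max\{p,\theta_{g_S(W)}(x_S)\}$, then $p_S:=p$ and $W:=W\setminus S$.
>
> **Matching phase:** Compute a light partition of $W$. For each of its blocks, choose a set that contains it.

A set chosen in the greedy phase has gain 0 afterwards, so it is not chosen again in that phase. Its value $p_S$ lies in $[\delta,1/3]$. By Lemma 2, the algorithm runs in polynomial time for rational $\mathbf x$.

### 3.1 The parameterized inequality

Fix $\mathbf x$, and abbreviate $R_{x_S}$ and $k_{x_S}$ to $R_S$ and $k_S$. Let $\mathcal O\subseteq\mathcal C$ be any cover of $V$. Put $o_S=1$ if $S\in\mathcal O$ and $o_S=0$ otherwise.

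**Lemma 5** *The cover $\mathcal B$ computed by $\mathcal A_p(\mathbf x)$ satisfies*
$$|\mathcal B|\le\delta|V|+\sum_{S\in\mathcal C}o_SR_S(\delta)-\sum_{S\in\mathcal C}(o_S-x_S)\,R_S(p_S).$$

**Proof.** Let $S_1,\dots,S_r$ be the sets chosen in the greedy phase, in order. Put $W_0=V$ and $W_i=W_{i-1}\setminus S_i$. Write
$$g_i=\mu(W_{i-1})-\mu(W_i),\qquad q_i=p_{S_i}\qquad (1\le i\le r),$$
and let $q_0=\delta$ and $q_{r+1}=1/2$. Then $q_0\le q_1\le\dots\le q_r<q_{r+1}$.

We first bound $|\mathcal B|$ in terms of these quantities. No set has gain at least 3 at $W_r$. By (1), all blocks of a light partition of $W_r$ have size at most 2, so there are exactly $\mu(W_r)/2$ of them.

Consider the $i$-th greedy step, and let $x=x_{S_i}$. We have $q_i\ge\theta_{g_i}(x)$ and $R_x(q_i)\ge\sum_{j=1}^{g_i}(\theta_j(x)-q_i)$. Together with (2), this gives
$$q_ig_i+xR_x(q_i)\ \ge\ x\sum_{j=1}^{g_i}\theta_j(x)+(1-x)\,g_i\,q_i\ \ge\ 1 .$$
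Since $R_S(p_S)=0$ for all sets not chosen in the greedy phase, we obtain
$$|\mathcal B|\le r+\frac{\mu(W_r)}2\le\sum_{i=1}^rq_ig_i+\frac{\mu(W_r)}2+\sum_{S\in\mathcal C}x_SR_S(p_S). \tag{4}$$

Next we compare with $\mathcal O$. Suppose that $0\le i\le r$ and $q_i\le p<q_{i+1}$. We claim that
$$\max\{2,g_S(W_i)\}\le k_S(p)\qquad\text{for all } S\in\mathcal C.$$
As $k_S(p)\ge2$, only sets with $g_S(W_i)\ge3$ need to be considered, and there are none if $i=r$. Let $i<r$. Since $q_{i+1}>q_i$, the number $q_{i+1}$ is the minimum of $\theta_{g_S(W_i)}(x_S)$ over these sets. So each of them satisfies $\theta_{g_S(W_i)}(x_S)>p$. The prices are nonincreasing in their index, and the claim follows.

The sets with $p_S\le p$ are exactly $S_1,\dots,S_i$, and they are disjoint from $W_i$. Hence the sets of $\mathcal O$ with $p_S>p$ cover $W_i$. Lemma 4 and the claim yield
$$\mu(W_i)\le\sum_{S\in\mathcal O:\ p_S>p}k_S(p).$$
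Integrating over $p\in[\delta,1/2)$, we get
$$\sum_{i=0}^r(q_{i+1}-q_i)\,\mu(W_i)\le\sum_{S\in\mathcal O}\int_\delta^{p_S}k_S(p)\,dp=\sum_{S\in\mathcal C}o_S\bigl(R_S(\delta)-R_S(p_S)\bigr). \tag{5}$$
By summation by parts and $\mu(W_0)=|V|$, the left-hand side of (5) equals
$$\sum_{i=1}^rq_ig_i+\frac{\mu(W_r)}2-\delta|V|.$$
Substituting into (4) completes the proof. ■

### 3.2 Bounding the prices

Define $b(x)=R_x(\delta)-(1-\delta)$. The next lemma determines the constant $10/11$.

**Lemma 6** *For every $x\in[0,1]$, we have $b(x)\le1$ and $x\,b(x)\le\delta$.*

**Proof.** Since $\theta_j(x)\le1/j$ for $j\ge2$,
$$b(x)\le\frac12+\sum_{j=2}^{10}\frac1j-10\delta-(1-\delta)<0.62 .$$

For the second inequality, let $d=k_x(\delta)\in\{2,\dots,10\}$. Then $R_x(\delta)=\sum_{j=1}^d\theta_j(x)-\delta d$, and (2) gives
$$x\,b(x)-\delta=(1-x)\bigl(1-\delta-d\,\theta_d(x)\bigr)-\delta dx .$$
This is negative for $x=1$. For $x<1$, put $z=x/(1-x)$, divide by $1-x$, and use (3). It remains to show that
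$$(10-dz)\prod_{j=3}^d\Bigl(1+\frac zj\Bigr)\le11\qquad\text{for } z\ge0 \text{ and } 2\le d\le10. \tag{6}$$

Inequality (6) is clear if $d=2$ or $dz\ge10$. Otherwise, let
$$y=\frac{10}{d}\sum_{j=3}^d\frac1j .$$
The $d-1$ positive numbers
$$\frac y{10}(10-dz),\quad 1+\frac z3,\quad\dots,\quad1+\frac zd$$
have sum $y+d-2$, which does not depend on $z$. By the inequality of arithmetic and geometric means, their product is at most
$$M_d=\Bigl(1+\frac{y-1}{d-1}\Bigr)^{d-1}.$$
So (6) follows from $M_d\le 11y/10$, which Table 1 verifies for $d=3,\dots,10$. ■

| $d$ | $y$ | $M_d$ is less than | $11y/10$ is more than |
|---|---|---|---|
| 3 | 10/9 | 1.115 | 1.222 |
| 4 | 35/24 | 1.532 | 1.604 |
| 5 | 47/30 | 1.699 | 1.723 |
| 6 | 19/12 | 1.737 | 1.741 |
| 7 | 153/98 | 1.711 | 1.717 |
| 8 | 341/224 | 1.655 | 1.674 |
| 9 | 3349/2268 | 1.589 | 1.624 |
| 10 | 3601/2520 | 1.521 | 1.571 |

Table 1: The eight cases in the proof of Lemma 6.

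After a run of $\mathcal A_p(\mathbf x)$, define the *feedback* of each set $S\in\mathcal C$ as
$$c_S=b(x_S)-R_S(p_S).$$
It is computable from the run and does not depend on $\mathcal O$.

**Lemma 7** *We have $|c_S|\le1$ for every $S\in\mathcal C$. For every cover $\mathcal O$ of $V$, the cover $\mathcal B$ computed by $\mathcal A_p(\mathbf x)$ satisfies*
$$|\mathcal B|\le(1-\delta)|\mathcal O|+\delta(|V|+m)+\sum_{S\in\mathcal C}c_S\,(o_S-x_S).$$

**Proof.** Since $0\le R_S(p_S)\le R_S(\delta)$, we have $-(1-\delta)\le c_S\le b(x_S)\le1$. Moreover, by Lemma 6,
$$\begin{aligned}
\sum_{S}o_SR_S(\delta)&=(1-\delta)|\mathcal O|+\sum_Sx_S\,b(x_S)+\sum_S(o_S-x_S)\,b(x_S)\\
&\le(1-\delta)|\mathcal O|+\delta m+\sum_S(o_S-x_S)\,b(x_S).
\end{aligned}$$
Substituting this into Lemma 5 gives the bound. ■

## 4 Adding a learning phase

It remains to find predictions for which the last term in Lemma 7 is small. We do so by moving each prediction in the direction of its feedback. The feedback is rounded to keep all numbers short.

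> $\mathcal A_{pl}(\mathcal U,\mathcal C)$:
>
> **Preprocessing phase:** Compute $Z$ and $V$ as in Lemma 3. For each element of $Z$, choose a set that contains it. Set $\eta:=1/(24m)$, $T:=\eta^{-2}$, and $\mathbf x^1:=\mathbf 0$.
>
> **Learning phase:** For $t=1,\dots,T$, run $\mathcal A_p(\mathbf x^t)$ to obtain a cover $\mathcal B_t$ of $V$ and the feedback values $c^t_S$. Round each $c^t_S$ towards zero to a multiple $\hat c^{\,t}_S$ of $\eta$, and set
> $$x^{t+1}_S:=\min\bigl\{1,\ \max\{0,\ x^t_S+\eta\,\hat c^{\,t}_S\}\bigr\}.$$
>
> **Output:** Return a smallest $\mathcal B_t$ together with the sets chosen in the preprocessing phase.

### 4.1 The approximation bound

**Theorem 8** *Algorithm $\mathcal A_{pl}$ is deterministic and runs in polynomial time. On every instance, it computes a cover $\mathcal A$ with $11|\mathcal A|\le10\tau+n+m$. Consequently, its approximation ratio for frugal coverage is at least $10/11$.*

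**Proof.** There are $576m^2$ runs of $\mathcal A_p$. Every prediction is a multiple of $\eta^2$ in $[0,1]$, so all prices and feedback values are rational numbers of polynomial length. By Lemma 2, the total running time is polynomial.

By Lemma 3, there is a cover $\mathcal O$ of $V$ with $|\mathcal O|\le\tau-|Z|$. We use this same cover for all runs. Fix $S\in\mathcal C$. Truncating a number to $[0,1]$ does not increase its distance from $o_S$, and $|\hat c^{\,t}_S|\le1$. Therefore
$$(x^{t+1}_S-o_S)^2\le(x^t_S-o_S)^2-2\eta\,\hat c^{\,t}_S\,(o_S-x^t_S)+\eta^2 .$$
Summing over $t$ gives
$$2\eta\sum_{t=1}^T\hat c^{\,t}_S\,(o_S-x^t_S)\le1+T\eta^2=2 .$$
Since $|c^t_S-\hat c^{\,t}_S|\le\eta$ and $|o_S-x^t_S|\le1$, it follows that
$$\frac1T\sum_{t=1}^Tc^t_S\,(o_S-x^t_S)\le\frac1{\eta T}+\eta=2\eta .$$

Now average the inequality of Lemma 7 over the $T$ runs. We obtain
$$\min_t|\mathcal B_t|\le(1-\delta)(\tau-|Z|)+\delta(n-|Z|+m)+2\eta m .$$
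The preprocessing phase adds at most $|Z|$ sets, so
$$|\mathcal A|\le(1-\delta)\tau+\delta(n+m)+2\eta m. \tag{7}$$
With $\delta=1/11$ and $\eta=1/(24m)$, this reads $11|\mathcal A|\le10\tau+n+m+11/12$. All terms except the last are integers, so $11|\mathcal A|\le10\tau+n+m$. Finally, the profit of $\mathcal A$ is
$$n+m-|\mathcal A|\ \ge\ \frac{10}{11}\,(n+m-\tau).\qquad ■$$

Inequality (7) holds whenever $1/\eta$ is a positive integer and $T=\eta^{-2}$. As $m\le n+m-\tau$, it also shows that $O(1/\epsilon^2)$ runs of $\mathcal A_p$ suffice for the ratio $10/11-\epsilon$.

The theorem carries over to the special case of donation center location that Huang and Svitkina [13] relate to frugal coverage. There, one opens a subset of centers, and an agent may donate only to the highest ranked open center on her list. The goal is to maximize the number of donations, subject to the capacities of the centers.

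**Corollary 9** *Donation center location with unit capacities and strictly ranked lists of length at most two has a deterministic polynomial-time $10/11$-approximation algorithm.*

**Proof.** Let $F$ be the set of centers that are the first choice of some agent. Let $\mathcal U$ consist of the centers outside $F$ that are the second choice of some agent. For $f\in F$, let $S_f$ contain those $u\in\mathcal U$ for which some agent has the list $(f,u)$. The sets $S_f$ form an instance of frugal coverage, in which empty and repeated sets are kept.

Opening all centers of $\mathcal U$ is never harmful, and centers outside $F\cup\mathcal U$ play no role. If $A\subseteq F$ is then the set of closed centers, the maximum number of donations is $|F|-|A|+\bigl|\bigcup_{f\in A}S_f\bigr|$. This is the frugal coverage profit, so Theorem 8 applies. ■

### 4.2 Two limitations

The natural linear programming relaxation cannot certify Theorem 8. It maximizes $\sum_ey_e+\sum_S(1-x_S)$ subject to $y_e\le\sum_{S\ni e}x_S$, with all variables in $[0,1]$. Take the six edges of $K_4$ as elements, and for each of its four vertices take the set of incident edges. Here $\tau=3$, so the optimal profit is 7. The fractional solution with all $x_S=1/2$ and all $y_e=1$ has value 8. Hence no guarantee relative to this relaxation exceeds $7/8$. Our analysis escapes this bound because Lemma 4 compares with an integral cover.

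On the other hand, changing $\delta$ cannot improve our analysis by much. For $x=1/3$, equations (2) and (3) give $\sum_{j=1}^6\theta_j(x)=1723/1001$. For any choice of $\delta$, we therefore have $b(1/3)\ge722/1001-5\delta$. The condition $x\,b(x)\le\delta$ then forces $\delta\ge361/4004$, so this argument cannot prove a ratio above $3643/4004\approx0.9098$. This limits the analysis only; we do not have a matching instance for $\mathcal A_{pl}$ itself.

## 5 Open problems

The exact approximation ratio of $\mathcal A_{pl}$ remains open, as does the best ratio achievable in polynomial time. The latter is bounded away from 1 unless $\mathrm{P}=\mathrm{NP}$. Indeed, vertex cover in cubic graphs is APX-hard [1], and its instances satisfy $n+m-\tau\le4\tau$. A natural next step is to combine predictions with the restricted set packing phases used in [2, 9]. The difficulty is that sets of equal size have different prices, so each packing phase becomes a weighted problem.
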